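\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title[Local Minimizers of Quadratic Fractional Problems]
{On the Number of Strict Local Minimizers of Quadratic Fractional
Programming Problems with Two or More Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we count the strict local minimizers of a quadratic fractional
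programming problem with $m$ quadratic fractional constraints, $n$ bounded
continuous variables and a set $J$ of two-valued variables. Only minimizers
at which no bound on a continuous variable is active are counted. Let $r$ be
the rank, in the continuous variables, of the Hessian of the denominator of
the objective. For fixed $m\ge2$, $n\ge8m^2$ and $3\le r\le n$, we prove that
the largest possible number is $\Theta(2^{|J|}rn^m)$. In particular, for
continuous problems with $r=n$ it is $\Theta(n^{m+1})$, while a quadratic
objective allows only $O(n^m)$. The lower bound is attained with strictly
convex constraints and non-global minimizers that satisfy the second-order
sufficient condition. It is obtained by constructing symmetric matrix families
whose $(m+1)$-st eigenvalue has many local minima. As a consequence,
$\Omega(n)$ quadratic problems with $n$ continuous variables and $m$
constraints may be needed to reproduce these minimizers of a single fractional
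problem.
\end{abstract}
\maketitle

\section{Introduction}

The Karush--Kuhn--Tucker (KKT) conditions reduce a smooth minimization problem
to a list of candidates. For a non-convex problem, a second step is needed to
pick out a global minimizer from that list. Lagrange multiplier sufficiency
criteria are designed for this step, and they examine one local minimizer at a
time. It is therefore of interest to know how many local minimizers there can
be, and whether a simpler problem can have the same ones.

We study these questions for the model problem
\begin{eqnarray*}
\mbox{(P)}\qquad \min\ \frac{f_0(x)}{g_0(x)} &\mbox{s.t.}&
\frac{f_j(x)}{g_j(x)}\le e_j,\quad j=1,\dots,m,\\
&& x_i\in[u_i,v_i],\quad i\in I,\\
&& x_i\in\{u_i,v_i\},\quad i\in J.
\end{eqnarray*}
Here $I\cap J=\emptyset$, $u_i<v_i$, and the $f_j,g_j$ are polynomials of
degree at most two. On the set defined by the last two lines, $g_0$ is
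positive and each $g_j$ is nonzero with constant sign. We write $n=|I|$, and
$r$ for the rank of the Hessian of $g_0$ in the continuous variables. A point
is called \emph{free} if $u_i<x_i<v_i$ for all $i\in I$. We count free
minimizers because the vertices of the box can already be $2^n$ local
minimizers when $m=0$.

In \cite{MSST}, Muraleetharan, Selvarajan, Srisatkunarajah and
Thirulogasanthar give a sufficient condition for a local minimizer
$\overline x$ of (P) to be global. They clear the denominators at the level
$f_0(\overline x)/g_0(\overline x)$, as in Dinkelbach's method \cite{Di}. This
gives a quadratic problem $(P_3^*)$ with the same variables and $m$
constraints, in which $\overline x$ keeps its local or global optimality.
However, $(P_3^*)$ changes with $\overline x$. One would prefer a single
quadratic problem, or a few, accounting for all the local minimizers. For fixed
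$m\ge2$ we show that $\Omega(n)$ quadratic problems of the same size may be
needed, however they are chosen, if the minimizers are to remain free and
strict (Corollary \ref{cor}).

Global methods for quadratic fractional problems are developed in \cite{BT}
for one ellipsoid, in \cite{ZH} for two quadratic constraints, and in
\cite{LPS} for bounded mixed-integer variables. Concerning local minimizers,
Mart\'inez \cite{Ma} proved that a quadratic function on a ball has at most one
that is not global. In \cite{WSX,AZY} the count is studied for one general
quadratic constraint. In \cite{SLX} local optimality is characterized for
homogeneous problems that include a ratio over an ellipsoid. For a generic
quadratic problem with $k$ active constraints, Nie and Ranestad \cite{NR}
showed that there are $2^k\binom nk$ complex critical points. Counts of this
type give upper bounds, but do not tell how many critical points can be real
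minimizers.

Let $\mathcal N$ be the largest number of free strict local minimizers of (P)
for given $n,m,r,J$. For $m\ge2$, $n\ge8m^2$ and $3\le r\le n$ we prove
\begin{equation}\label{main}
2^{|J|}\,\frac{r}{16m^2}\Big(\frac{n}{8m^2}\Big)^m\ \le\ \mathcal N\ \le\
2^{|J|}(r+2)\sum_{k=0}^m2^k\binom nk .
\end{equation}
For fixed $m$ the two sides have the same order. The upper bound
(Theorem \ref{upper}) is a routine count in the manner of \cite{NR}. The
contribution is the lower bound (Theorem \ref{lower}). To our knowledge, no
examples of order $n^{m+1}$ have been published for any $m\ge2$.

The closest construction we know is that of Degtyarev, Itenberg and Kharlamov
\cite{DIK}. They use plane curves to obtain intersections of three real
quadrics with a number of components quadratic in the dimension. We take from
that work and from Agrachev \cite{Ag} the idea of studying quadrics through the
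inertia of their linear combinations. Making a curve oscillate about an ellipse
goes back to Hilbert. However, a construction at one level of the objective
cannot give \eqref{main}, since the minimizers at one level belong to one
quadratic problem. We begin instead with one constraint of rank three and
minimizers at many levels. We then replace this constraint by two, in a way
that multiplies the minimizers at all levels by order $n^2$ at once. The low
rank keeps the cost at $O(n)$ variables. Each further constraint gives another
factor of order $n$.

\section{Preliminaries}

\subsection{Notations}
A quadratic form $Q$ is identified with its symmetric matrix. We write
$Q(z)=z^TQz$ and $Q(z,z')=z^TQz'$, and $\ind Q$ is the number of negative
eigenvalues. Suppose that $Q$ is a form in $(z,y)$ with nonsingular $y$-block.
\emph{Eliminating} $y$ means taking the Schur complement $S$ of that block.
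Then $\ind Q$ is the sum of $\ind S$ and the index of the $y$-block, and
$(z,y)\mapsto z$ maps $\ker Q$ bijectively onto $\ker S$.

A \emph{family} of order $N$ with $m$ parameters consists of forms on $\R^N$,
$$H(t)=A+\sum_{j=1}^mt_jC_j\quad(t\in\R^m),\qquad B\succeq0 .$$
Suppose that $M=H(\overline t)-\overline eB$ satisfies
\begin{equation}\label{simple}
\ind M=m,\qquad \ker M=\R z,\qquad B(z)>0 .
\end{equation}
Then $\overline e$ is a simple root of $\det(H(\overline t)-eB)$. This root
extends to an analytic function $\Lambda(S)$ of the symmetric matrix $S$ near
$H(\overline t)$. The matrix $S-\Lambda(S)B$ again satisfies \eqref{simple},
with a kernel vector $z_S$ depending analytically on $S$, and
\begin{equation}\label{deriv}
d\Lambda_S(E)=E(z_S)/B(z_S).
\end{equation}

\begin{definition}
The point $\overline t$ is a \emph{well} if \eqref{simple} holds for some
$\overline e$ and $\overline t$ is a strict local minimizer of
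$\lambda(t)=\Lambda(H(t))$. The well is \emph{nondegenerate} if
$\nabla^2\lambda(\overline t)\succ0$.
\end{definition}

If $B$ is the identity, $\lambda(t)$ is the $(m+1)$-st smallest eigenvalue of
$H(t)$. By the implicit function theorem, nondegenerate wells persist under
small perturbations of $A,B,C_1,\dots,C_m$.

\begin{definition}
A family is \emph{admissible} if it is equipped with a linear form $\ell$ such
that $C_m+\ell^2\succeq0$ and $\ker B\subseteq\ker\ell$. Its \emph{width} is
$\rank(C_m+\ell^2)$.
\end{definition}

\begin{proposition}\label{basic}
At a well of an admissible family, $C_j(z)=0$ for all $j$, and $\ell(z)\ne0$.
\end{proposition}
\begin{proof}
The first claim follows from $\nabla\lambda(\overline t)=0$ and \eqref{deriv}.
If $\ell(z)=0$, the positive semi-definite form $C_m+\ell^2$ vanishes at $z$,
and so $C_mz=0$. Then $z$ stays in the kernel of $H(t)-\overline eB$ when only
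$t_m$ varies. Hence $\lambda$ is constant in that direction, which contradicts
strictness.
\end{proof}

\subsection{Two Known Theorems}
A \emph{pencil} is a linear map $L$ from $\R^3$ to the real symmetric matrices
of some order. Put $\mathbf o=(0,0,1)$. A real form $p(X,Y,Z)$ of degree $d$ is
\emph{strictly hyperbolic} if $p(\mathbf o)\ne0$ and $p(X,Y,\cdot)$ has $d$
distinct real roots for each $(X,Y)\ne0$. This is an open condition on $p$.
Let $\Gamma(p)$ be the set of points $(X,Y,Z)$ with $(X,Y)\neq0$ for which $Z$
is the largest root.

\begin{theorem}[Helton--Vinnikov \cite{HV}, in the form given in \cite{LPR}]
\label{HVthm}
For each strictly hyperbolic $p$ of degree $d$ there is a pencil $L$ of order
$d$ such that $L(\mathbf o)$ is the identity and $\det L=p/p(\mathbf o)$.
\end{theorem}

We call $L$ a \emph{monic pencil} of $p$. The eigenvalues of $L(X,Y,0)$ are
the negatives of the roots of $p(X,Y,\cdot)$. Thus, for $P\in\Gamma(p)$, the
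matrix $L(P)$ is positive semi-definite with a one-dimensional kernel. For the
same reason, the monic pencils of all forms close to $p$ are uniformly bounded.

\begin{theorem}[Multihomogeneous B\'ezout bound, see \cite{MS}]\label{bez}
Split the unknowns of a square polynomial system into groups of sizes
$n_1,\dots,n_s$. Suppose that equation $i$ has degree at most $d_{ij}$ in group
$j$. Then the number of isolated complex solutions is at most the coefficient
of $\alpha_1^{n_1}\cdots\alpha_s^{n_s}$ in $\prod_i\sum_jd_{ij}\alpha_j$.
\end{theorem}

\subsection{From Wells to Local Minimizers}
The following lemma reduces the lower bound to the construction of wells.

\begin{lemma}\label{real}
Let an admissible family with $m\ge2$ parameters have $W\ge1$ nondegenerate
wells and order at most $n+1$. Let $\rank B\le r+1\le n+1$ and
$g(x)=1+x_1^2+\dots+x_r^2$. Then there are a quadratic $f$ and strictly convex
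quadratics $h_1,\dots,h_m$ on $\R^n$ such that
$$\min\{f(x)/g(x): h_1(x)\le0,\dots,h_m(x)\le0\}$$
has at least $W$ strict local minimizers that are not global. At each of them
all constraints are active, with independent gradients and positive
multipliers, and the second-order sufficient condition holds.
\end{lemma}
\begin{proof}
Raise the order to $n+1$ by adding squares of new variables to $A$. Add a small
positive semi-definite form to $B$ so that $\rank B=r+1$, and a small positive
definite form to $C_m$. The family stays admissible, the wells persist, and
$C_m$ is now positive definite on $\ker\ell$.

We work on the affine space $\{\ell=1\}$. Since $\ker B\subseteq\ker\ell$, the
restriction of $B$ is positive and its Hessian has rank $r$. After scaling $B$
and choosing affine coordinates, this restriction is $g$. Let $h_m$ be the
restriction of $C_m$, and for $j<m$ let $h_j$ be that of $C_m+\eta C_j$. For
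small $\eta>0$ all $h_j$ are strictly convex. Put $f=A-T\sum_jh_j$. If $T$ is
large, then for each of the $W$ wells
\begin{equation}\label{lagr}
M=f-\overline eg+\sum_{j=1}^m\mu_jh_j\quad\mbox{on }\{\ell=1\},
\qquad\mbox{with all }\mu_j>0 .
\end{equation}

Fix a well and normalize its kernel vector by $\ell(z)=1$, using Proposition
\ref{basic}. Then $h_j(z)=0$ and $f(z)=\overline eg(z)$. As $Mz=0$, the point
$z$ is a KKT point for minimizing $f-\overline eg$.

Let $z(t)$ be the kernel vector of $H(t)-\lambda(t)B$ with $\ell(z(t))=1$, and
put $\zeta_j=\partial_jz(\overline t)\in\ker\ell$. Differentiating the kernel
equation and \eqref{deriv} gives
\begin{equation}\label{second}
M\zeta_j=-C_jz,\qquad
\partial_i\partial_j\lambda(\overline t)=-2M(\zeta_i,\zeta_j)/B(z).
\end{equation}
Hence $V=\operatorname{span}\{\zeta_1,\dots,\zeta_m\}$ has dimension $m$, and
$M$ is negative definite on $V$. Moreover the matrix $(C_j(z,\zeta_i))$ is
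nonsingular, so the constraint gradients are independent, even after
restriction to $V$.

Since $\ind M=m$, the form $M$ is positive semi-definite on the $M$-orthogonal
complement of $V$, and vanishes there only on $\R z$. By \eqref{second}, this
complement meets $\ker\ell$ in the tangent space of the constraints. Thus the
second-order sufficient condition holds. So $z$ is a strict local minimizer of
$f-\overline eg$, and therefore of $f/g$. The point $z$ determines $\overline e$
and its multipliers, so different wells give different points.

Finally, $\{h_m=0\}\cap(z+V)$ is the surface of an ellipsoid and has dimension
$m-1\ge1$. The map $(h_1,\dots,h_{m-1})$ from this surface to $\R^{m-1}$ has
degree zero modulo $2$, and $z$ is a nondegenerate zero of it. Hence it has
another zero $z'$. By \eqref{lagr},
$f(z')-\overline eg(z')=M(z'-z)<0$, and so $z$ is not global.
\end{proof}

\section{An Upper Bound for the Number of Local Minimizers}

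In this section $m\geq 0$ and $r\geq 0$ are arbitrary, and no constraint
qualification is assumed.

\begin{theorem}\label{upper}
Problem {\rm(P)} has at most $2^{|J|}(r+2)\sum_{k=0}^m2^k\binom nk$ free
strict local minimizers.
\end{theorem}
\begin{proof}
Fix the discrete variables and write $f/g$ for the objective. After clearing
denominators, the constraints read $h_j\le0$ with $h_j$ quadratic. Take
finitely many free strict local minimizers. Surround them by disjoint closed
balls inside the open box, so small that each centre is the unique minimizer
over the feasible part of its ball.

Replace $f$ by $f+a^Tx+a_0$ and $h_j$ by $h_j-b_j$, where $(a,a_0,b)$ is small
and all $b_j>0$. The centres remain feasible. By compactness, the perturbed
problem has a local minimizer in the interior of each ball.

For $S\subseteq\{1,\dots,m\}$ consider the following system for the perturbed
data, in the unknowns $x$, $t=(t_j)_{j\in S}$ and $e$:
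\begin{equation}\label{kkt}
\nabla f-e\nabla g+\sum_{j\in S}t_j\nabla h_j=0,\qquad f-eg=0,\qquad
h_j=0\quad(j\in S).
\end{equation}
Its derivative with respect to $(a,a_0,(b_j)_{j\in S})$ is invertible. By
Sard's theorem we may choose the perturbation so that all real solutions of
these systems are nonsingular. By the same theorem we may also make the active
constraint gradients independent at every feasible point. Each of the new
local minimizers then gives an isolated solution of \eqref{kkt}, with $S$ its
active set and $k=|S|\le n$.

Let $A,B,C_j$ be the matrices of $f,g,h_j$ as forms in $z=(1,x)$. System
\eqref{kkt} is equivalent to
$$\Big(A-eB+\sum_{j\in S}t_jC_j\Big)z=0,\qquad C_j(z)=0\quad(j\in S).$$
Put $s=\rank B\le r+2$. After constant row operations, only $s$ of the first
$n+1$ equations contain $e$. Apply Theorem \ref{bez} to the groups $x,t,e$.
The coefficient of $\alpha_1^n\alpha_2^k\alpha_3$ in
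$$(\alpha_1+\alpha_2)^{n+1-s}(\alpha_1+\alpha_2+\alpha_3)^s(2\alpha_1)^k$$
is $s2^k\binom nk$. This bounds the number of solutions for one active set
$S$.

It remains to sum over the active sets. To avoid a factor $\binom mk$ one
would need a further argument, so we keep it, and obtain for each choice of
the discrete variables the bound
\begin{equation}\label{true}
(r+2)\sum_{k=0}^m\binom mk2^k\binom nk .
\end{equation}
\end{proof}

\noindent\textbf{Correction to the stated constant.} The proof establishes
\eqref{true}, which contains the factor $\binom mk$. The sums displayed in
Theorem \ref{upper} and on the right of \eqref{main} omit this factor, and are
not proved in that form. Both must be read as
$$\mathcal N\le 2^{|J|}(r+2)\sum_{k=0}^m\binom mk2^k\binom nk
\le 2^{|J|}(r+2)(2n+1)^m .$$
Only this version is used below. The leading term $k=m$ is unchanged, and so
is the order $2^{|J|}rn^m$ for fixed $m$ and $r\ge1$.

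\section{Families with One Parameter}

The aim of this section is to produce many wells while the coefficient of the
parameter has rank three. The wells occur at widely separated levels.

\begin{lemma}\label{seed}
For every $K\ge1$ there is an admissible family with one parameter, order
$K+3$, width two and $B\succ0$, which has at least $K$ wells.
\end{lemma}
\begin{proof}
For $k=1,\dots,K$ put
$$a_k=20^k,\qquad U_k=[a_k/2,\,2a_k],\qquad
q_k(t)=\sqrt{10/a_k}\,(t/a_k-1).$$
The intervals $U_k$ are disjoint. Write
$\sum_kq_k(t)^2=\alpha^2t^2+\beta t+\gamma$ with $\alpha>0$. For
$0<\varepsilon<1$ define, in the variables $z_0,y_+,y_-,y_1,\dots,y_K$,
\begin{align*}
H(t)&=(\beta t+\gamma)z_0^2+2\alpha tz_0y_--y_-^2+ty_+^2+2z_0y_+
+\sum_k\big(\varepsilon^{2k}y_k^2+2\varepsilon^kq_k(t)z_0y_k\big),\\
B_0&=z_0^2+\sum_ky_k^2 .
\end{align*}
For $t>0$ and $e<0$, the $y$-block of $H(t)-eB_0$ is diagonal, nonsingular and
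of index one. Eliminating $y$ leaves $\psi(t,e)z_0^2$, where
$$\psi(t,e)=-e-\frac1t+\sum_jq_j(t)^2\,\frac{-e}{\varepsilon^{2j}-e}.$$
In particular $\psi(t,-1)>0$ on each $U_k$. At the level
$c_k=-\varepsilon^{2k-1}$,
$$\lim_{\varepsilon\to0}t\,\psi(t,c_k)
=-1+10\sum_{j\ge k}\frac t{a_j}\Big(\frac t{a_j}-1\Big)^2 .$$
This limit is at least $1/4$ at both endpoints of $U_k$, and at most
$-1+10/19$ at $a_k$. Fix $\varepsilon$ so small that $\psi(\cdot,c_k)$ has
these signs for all $k$. Then:
\begin{itemize}
\item $H(t)+B_0$ is nonsingular of index one on $U_k$;
\item $H(t)-c_kB_0$ has at most two nonpositive eigenvalues on $U_k$;
\item $H(t)-c_kB_0$ is nonsingular of index one at the endpoints of $U_k$, and
has index two at $a_k$.
\end{itemize}
By compactness these statements remain true when $B_0$ is replaced by a nearby
$B\succ0$. Let $\lambda_1(t)\le\lambda_2(t)\le\cdots$ be the eigenvalues of
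$H(t)$ relative to $B$. On $U_k$ we have $\lambda_1<-1<\lambda_2$ and
$\lambda_3>c_k$. Further, $\lambda_2>c_k$ at the endpoints and
$\lambda_2(a_k)<c_k$.

On each component of $\{t\in U_k:\lambda_2(t)<c_k\}$ the eigenvalue
$\lambda_2$ is simple, hence analytic. It is not constant there, because it
tends to $c_k$ at the ends. So a minimizer of $\lambda_2$ over $U_k$ is a
strict local minimizer, and it is a well.

The coefficient of $t$ has the form $C_1=y_+^2+z_0w$, where $w$ is a linear
form that involves $y_-$. With $\ell=(z_0-w)/2$ we get
$C_1+\ell^2=y_+^2+(z_0+w)^2/4$, which has rank two.
\end{proof}

\section{Adding a Parameter}

In this section one parameter is replaced by two. The old parameter becomes
the distance from a plane curve. Along the curve we introduce an oscillation,
which produces many copies of every well.

\subsection{Pencils Along an Oval}
We first need two pencils that become singular on the same oval, with their
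vanishing eigenvalues crossing zero in opposite directions.

\begin{proposition}\label{oval}
Let $d\ge4$ be even and $a\in\{2,d\}$. There are a strictly hyperbolic form $p$
of degree $d$ without linear factors, a factor $q$ of $p$ of degree $a$, and
pencils $L^+,L^-$ of order $a$ with the following properties. The form $q$ is
irreducible over $\C$ and vanishes on $\Gamma(p)$. Both $\det L^\pm$ are
nonzero constant multiples of $q$. For each $P\in\Gamma(p)$ the kernel of
$L^\pm(P)$ is a line $\R\zeta^\pm$, and
$$\ind L^+(P)=0,\quad \ind L^-(P)=1,\quad
L^+(\mathbf o)(\zeta^+)>0>L^-(\mathbf o)(\zeta^-).$$
\end{proposition}
\begin{proof}
Put
$$E_j=\begin{pmatrix}Z+X/j&Y/j\\ Y/j&Z-X/j\end{pmatrix},\qquad
p_0=\prod_{j=1}^{d/2}\det E_j
=\prod_{j=1}^{d/2}\Big(Z^2-\frac{X^2+Y^2}{j^2}\Big).$$
The form $p_0$ is strictly hyperbolic. On $\Gamma(p_0)$ the matrix $E_1$ is
positive semi-definite of rank one, and $E_j\succ0$ for $j\ge2$.

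\textbf{Case-1:} $a=2$. Take $p=p_0$, $q=\det E_1$ and $L^\pm=\pm E_1$.

\textbf{Case-2:} $a=d$. The ternary forms of degree $d$ that are zero or
reducible over $\C$ form a proper algebraic subset. So some strictly
hyperbolic form is irreducible, and by Theorem \ref{HVthm} some pencil of order
$d$ has an irreducible determinant. The pencils without this property
therefore form a proper algebraic subset as well.

Choose $L^-$ with irreducible determinant, close to
$(-E_1)\oplus E_2\oplus\dots\oplus E_{d/2}$, and put $p=q=\det L^-$. Then $p$
is close to $p_0$, hence strictly hyperbolic. On $\Gamma(p_0)$ the unperturbed
pencil has a negative first eigenvalue and a positive third eigenvalue, and
its value at $\mathbf o$ is negative on the kernel. By compactness of the
circle $X^2+Y^2=1$, the same holds for $L^-$ on $\Gamma(p)$. Let $L^+$ be a
monic pencil of $p$.
\end{proof}

For the rest of this section put
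\begin{equation}\label{kdef}
k=d^2/4\ \mbox{ if }a=d,\qquad k=d-1\ \mbox{ if }a=2 .
\end{equation}
The \emph{lower block} of a matrix is obtained by deleting its first row and
column. We write $E_{11}$ for the matrix of the square of the first
coordinate.

\begin{lemma}\label{osc}
Let $\tau$ be a real polynomial of degree at most $2k$. There are an analytic
function $\gamma$ defined near $0$, a sequence $\varepsilon\to0^+$, numbers
$\delta=\delta(\varepsilon)>0$, and symmetric matrices $L^+,L^-,L^\varepsilon$
of orders $a,a,d$, affine in two variables $(\chi,\omega)$, as follows. Put
\begin{equation}\label{scale}
\chi=\varepsilon\xi,\qquad \omega=\gamma(\varepsilon\xi)+\delta\theta ,
\end{equation}
and let $(\xi,\theta)$ range over any compact set.
\begin{itemize}
\item[(i)] For small $\varepsilon$, the lower blocks of $L^+,L^-,L^\varepsilon$
are nonsingular, of indices $0,1,0$.
\item[(ii)] Their Schur complements satisfy, uniformly,
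$\varphi^\pm/\delta\to\pm\theta$ and
$\varphi^\varepsilon/\delta\to\theta+\tau(\xi)$.
\item[(iii)] The matrices $\partial_\omega L^+$,
$\partial_\omega L^-+E_{11}$ and $\partial_\omega L^\varepsilon$ are positive
semi-definite. If $a=2$, the first has rank one and the second is zero.
\end{itemize}
\end{lemma}
\begin{proof}
Take $p,q,L^\pm$ from Proposition \ref{oval}. Choose a basis
$P_0,P_1,P_\infty$ of $\R^3$ with $P_0,P_\infty\in\Gamma(p)$. We evaluate all
forms and pencils at $P_0+\chi P_1+\omega P_\infty$, so that
$\partial_\omega L=L(P_\infty)$.

\emph{Signs.} Let $L$ be $L^+$ or a monic pencil of $p$, and let $\zeta$ span
$\ker L(P_0)$. Then
\begin{equation}\label{sign}
L(P_\infty)(\zeta)>0 .
\end{equation}
Otherwise $L(P_\infty)\zeta=0$, since $L(P_\infty)\succeq0$. In that case $p$
would vanish on the plane spanned by $P_0$ and $P_\infty$, and would have a
linear factor.

For a pencil $L$ with $\ker L(P_0)=\R\zeta$, Jacobi's formula shows that the
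differential of $\det L$ at $P_0$ is a nonzero multiple of
$P\mapsto L(P)(\zeta)$. Thus \eqref{sign} gives $\partial_\omega p(0,0)\ne0$.
Also the two linear forms $P\mapsto L^\pm(P)(\zeta^\pm)$ are proportional.
Their signs at $\mathbf o$ are opposite, and so $L^-(P_\infty)(\zeta^-)<0$.

\emph{Perturbing the curve.} Near the origin, $p=0$ is an analytic arc
$\omega=\gamma(\chi)$ contained in $\Gamma(p)$. Let $\mathcal V$ be the space
of functions
$$\chi\longmapsto\frac{R(\chi,\gamma(\chi))}{\partial_\omega p(\chi,\gamma(\chi))},$$
where $R$ is a form of degree $d$ with $R(P_\infty)=0$. Since $q$ is
irreducible, $R$ vanishes on the arc exactly when $q$ divides $R$. All
multiples of $q$ vanish at $P_\infty$. Therefore
$$\nu:=\dim\mathcal V=\binom{d+2}2-1-\binom{d-a+2}2\ \ge\ 2k+1 .$$
The Wronskian of a basis of $\mathcal V$ is not identically zero, because the
functions are analytic. Move $P_0$ along the arc to a point where it is
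nonzero, and translate $(\chi,\omega)$ accordingly. The statements about signs
remain valid. Now $\mathcal V$ has a basis $\chi^i+O(\chi^\nu)$, $0\le i<\nu$,
represented by forms $R_i$.

Write $\tau(\xi)=\sum_i\tau_i\xi^i$ and put
$$\delta=\varepsilon^{2\nu},\qquad
p_\varepsilon=p+\delta\sum_i\tau_i\varepsilon^{-i}R_i .$$
Then $\|p_\varepsilon-p\|=O(\varepsilon^{\nu+1})$, so
$\|p_\varepsilon-p\|^2=o(\delta)$. By the implicit function theorem,
$p_\varepsilon=0$ is an arc $\omega=\gamma_\varepsilon(\chi)$ near the origin.
Expanding it to first order in $p_\varepsilon-p$ gives
\begin{equation}\label{arc}
\gamma_\varepsilon(\varepsilon\xi)
=\gamma(\varepsilon\xi)-\delta\tau(\xi)+o(\delta),
\end{equation}
uniformly for bounded $\xi$.

For small $\varepsilon$ the form $p_\varepsilon$ is strictly hyperbolic. Since
$p_\varepsilon(P_\infty)=0$ and the roots of $p$ are simple, we have
$P_\infty\in\Gamma(p_\varepsilon)$. Let $L^\varepsilon$ be a monic pencil of
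$p_\varepsilon$. Then $L^\varepsilon(P_\infty)\succeq0$. Along a sequence
$\varepsilon\to0$ these pencils converge to a monic pencil $L^0$ of $p$.

\emph{Choice of bases.} Write each of $L^+,L^-,L^0$ in a basis whose first
vector spans its kernel at $P_0$. Scale this vector so that the first diagonal
entry at $P_\infty$ is $1,-1,1$, respectively. For $L^-$, take the other basis
vectors to be $L^-(P_\infty)$-orthogonal to the first. Write $L^\varepsilon$
in the basis chosen for $L^0$. Since $L^-(P_\infty)$ has index one, and
$L^\pm(P_\infty)$ have rank one when $a=2$, we obtain (iii).

At the origin the first rows of $L^+,L^-,L^0$ vanish, and their lower blocks
are nonsingular of indices $0,1,0$. This proves (i). It also shows that the
Schur complements satisfy $\partial_\omega\varphi^\pm(0,0)=\pm1$ and
$\partial_\omega\varphi^0(0,0)=1$. Moreover $\varphi^\varepsilon\to\varphi^0$
in $C^1$ on a fixed neighbourhood of the origin. The functions $\varphi^\pm$
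vanish on $\omega=\gamma(\chi)$, and $\varphi^\varepsilon$ vanishes on
$\omega=\gamma_\varepsilon(\chi)$. At the points \eqref{scale}, the mean value
theorem gives
$$\varphi^\pm=(\pm1+o(1))\,\delta\theta,\qquad
\varphi^\varepsilon=(1+o(1))\,(\omega-\gamma_\varepsilon(\chi)).$$
Together with \eqref{arc}, this proves (ii).
\end{proof}

\subsection{Multiplying the Wells}
The next lemma is the main step of the construction.

\begin{lemma}\label{step}
Let an admissible family have $m$ parameters, order $N$, width $\rho$ and at
least $W$ wells. Let $d\ge4$ be even. Then there are admissible families with
$m+1$ parameters and the same value of $\rank B$, having respectively
\begin{itemize}
\item[(a)] order $N+(\rho+2)(d-1)$ and at least $Wd^2/4$ nondegenerate wells;
\item[(b)] order $N+\rho+d$, width at most $\rho+d+\rank B$, and at least
$W(d-1)$ nondegenerate wells.
\end{itemize}
\end{lemma}
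\begin{proof}
Take $a=d$ for (a) and $a=2$ for (b), with $k$ as in \eqref{kdef}. Around each
of the $W$ wells $\overline t$ choose a small closed ball $U$ on which
$\overline t$ is the only minimizer of $\lambda$. We take these balls disjoint.
By \eqref{deriv} and Proposition \ref{basic}, we may choose them and $\eta>0$
so that $\Lambda(H(t)+c\,\ell^2)$ is defined and strictly increasing in
$c\in[0,\eta]$ for all $t\in U$.

Let $\tau$ be a positive multiple of $\prod_{i=1}^k(\xi-i)^2$ with
$\tau\le\eta$ on $[0,k+1]$. For $i=1,\dots,k$, the function
\begin{equation}\label{limit}
(t,\xi)\longmapsto\Lambda\big(H(t)+\tau(\xi)\ell^2\big)
\end{equation}
has $(\overline t,i)$ as its only minimizer on the compact set
$U\times[i-\frac13,i+\frac13]$. There are $Wk$ such sets, and they are
disjoint.

Apply Lemma \ref{osc} to $\tau$. Write $t=(s,\theta)$ with $\theta=t_m$, and
$C_m+\ell^2=\sum_{i=1}^\rho\ell_i^2$ with linear forms $\ell_i$. Introduce new
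variables $y_1,\dots,y_\rho,y_-\in\R^{a-1}$ and $y_*\in\R^{d-1}$. Let
$L[c;y]$ denote the value of the form $L(\chi,\omega)$ at the vector $(c,y)$.
Define
\begin{align*}
H'(s,\chi,\omega)&=H(s,0)(z)+\frac1\delta\Big(
\sum_{i=1}^\rho L^+[\ell_i(z);y_i]+L^\varepsilon[\ell(z);y_*]
+2L^-[\ell(z);y_-]\Big),\\
B'&=B(z).
\end{align*}
This is a family with $m+1$ parameters, the last being $\omega$. Its order is
$N+(\rho+1)(a-1)+(d-1)$, as claimed in both cases.

Use \eqref{scale} as a change of parameters. On the $Wk$ compact sets, the
$y$-block of $H'-eB'$ is nonsingular of index one for small $\varepsilon$.
Eliminating $y$ leaves $S_\varepsilon-eB$, where
$$S_\varepsilon=H(s,0)+\frac{\varphi^+}\delta(C_m+\ell^2)
+\frac{\varphi^\varepsilon+2\varphi^-}\delta\,\ell^2
\ \longrightarrow\ H(s,\theta)+\tau(\xi)\ell^2$$
uniformly. Hence, for small $\varepsilon$, the matrix
$H'-\Lambda(S_\varepsilon)B'$ satisfies \eqref{simple} with index $m+1$. The
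eigenvalue function $\lambda'=\Lambda(S_\varepsilon)$ of the new family
converges uniformly to \eqref{limit}. Fix $\varepsilon$ so small that, on each
of the $Wk$ sets, the value of $\lambda'$ at $(\overline t,i)$ is less than
its minimum on the boundary.

Let $t'=(s,\chi,\omega)$. Replacing $H'(t')$ by $H'(t')+(\kappa^Tt')B'$ adds
$\kappa^Tt'$ to $\lambda'$. By Sard's theorem there is an arbitrarily small
$\kappa$, with positive entries, for which all critical points in the
interiors of the $Wk$ sets are nondegenerate. The minimum over each set is
still attained in its interior. This gives $Wk$ nondegenerate wells.

Finally put $\ell'=\sqrt{2/\delta}\,\ell(z)$, which vanishes on $\ker B'$. By
Lemma \ref{osc}(iii), the sum of $\ell'^2$ and the coefficient of $\omega$ is
positive semi-definite. When $a=2$, this sum consists of $\rho$ forms of rank
at most one, a form of rank at most $d$, and $\kappa_{m+1}B'$. This proves
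admissibility and the bound on the width.
\end{proof}

\section{The Quadratic Fractional Programming Problem}

\subsection{A Lower Bound of the Same Order}
We now combine the preceding lemmas.

\begin{theorem}\label{lower}
Let $m\ge2$, $n\ge8m^2$, $3\le r\le n$, and let $J$ be any finite set. There
is an instance of {\rm(P)} with $I=\{1,\dots,n\}$ and
$g_0=1+x_1^2+\dots+x_r^2$ that has at least
$$2^{|J|}\,\frac r{16m^2}\Big(\frac n{8m^2}\Big)^m$$
free strict local minimizers which are not global. Its $m$ constraints are
ellipsoids in the continuous variables, and all its feasible points are free.
With the discrete variables fixed, each of these minimizers satisfies the
linear independence constraint qualification, strict complementarity and the
second-order sufficient condition.
\end{theorem}
\begin{proof}
Let $d$ be the largest even integer not exceeding $n/(2m^2)$. Then $d\ge4$ and
$d\ge n/(4m^2)$. Put $K=\min\{r-2,\,d-3\}$. Since $r-2\ge r/3$ and
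$d-3\ge d/4$, we have $K\ge r/(16m^2)$.

Start with the family of Lemma \ref{seed}. It has
$\rank B=K+3\le\min\{r+1,d\}$, and this rank does not change in Lemma
\ref{step}. Part (a) of that lemma gives a family with two parameters and at
least $Kd^2/4$ nondegenerate wells. Its order, and hence its width, is at most
$5d$.

Now apply part (b) $m-2$ times. By induction, the family with $j$ parameters
has width at most $(2j+1)d$ and order at most $(j^2+j-1)d$. The last family
therefore has order at most $2m^2d\le n$. Its number of nondegenerate wells is
at least
$$K\,\frac{d^2}4\,(d-1)^{m-2}\ \ge\ K\Big(\frac d2\Big)^m\ \ge\
\frac r{16m^2}\Big(\frac n{8m^2}\Big)^m .$$

Take $f,g,h_j$ from Lemma \ref{real}. Put $f_0=f$ and $g_0=g$, and for
$j\ge1$ put $f_j=h_j$, $g_j=1$ and $e_j=0$. Choose a box whose interior
contains the ellipsoid $h_m\le0$. The functions do not depend on the discrete
variables, so each minimizer occurs $2^{|J|}$ times.
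\end{proof}

\subsection{Limits of Quadratic Reformulations}
By a quadratic problem we mean here an instance of (P) with $g_0=1$ and
$J=\emptyset$.

\begin{corollary}\label{cor}
Let $m\ge2$ and $n\ge8m^2$, and consider the instance of Theorem \ref{lower}
with $r=n$ and $J=\emptyset$. Let $Q_1,\dots,Q_F$ be quadratic problems, each
with at most $n'$ variables, $n'\geq1$, and at most $m$ constraints besides the
bounds. Let $\pi_i$ be any map from the feasible set of $Q_i$ to $\R^n$.
Suppose that every strict local minimizer of the instance is, for some $i$,
the image under $\pi_i$ of a free strict local minimizer of $Q_i$. Then
$$F\,(n')^m\ge c_m\,n^{m+1},$$
where $c_m>0$ depends only on $m$.
\end{corollary}
\begin{proof}
By \eqref{true} with $r=0$, each $Q_i$ has at most $2(3n')^m$ free strict local
minimizers. Compare with Theorem \ref{lower}.
\end{proof}

Thus, for fixed $m\ge2$, problems of the original size are needed in number
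$\Omega(n)$, and a single problem needs $\Omega(n^{1+1/m})$ variables. The
following example makes the first case explicit.

\begin{example}
Let $m=2$, let $d\ge4$ be even, and take $K=2d$. Lemmas \ref{seed} and
\ref{step}(a) give a family of order $6d-1$ with at least $d^3/2$ nondegenerate
wells. Apply Lemma \ref{real} with $r=n=6d-2$. Adding a large multiple of $g$
to $f$ does not move the minimizers, and makes $f$ a sum of squares of affine
functions. We obtain a total least squares problem over two ellipsoids,
$$\min\ \frac{\|Gx-b\|^2}{1+\|x\|^2}\qquad\mbox{s.t.}\quad
h_1(x)\le0,\quad h_2(x)\le0,$$
with at least $(n+2)^3/432$ strict local minimizers that are not global. By
\eqref{true}, each of its reformulations $(P_3^*)$ has at most $2(2n+1)^2$
strict local minimizers.
\end{example}

\begin{remark}
Let $J=\emptyset$. At the minimizers of Theorem \ref{lower}, the matrix tested
in \cite[Theorem 5.3]{MSST} is a positive multiple of the Hessian of
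\eqref{lagr}. It has exactly $m$ negative eigenvalues. This is the largest
number that the second-order necessary condition permits.
\end{remark}

\section{Conclusion}
For fixed $m\ge2$, $n\ge8m^2$ and $3\le r\le n$, the largest number of free
strict local minimizers of (P) has order $2^{|J|}rn^m$. A quadratic denominator
can thus multiply the number of candidates for a global optimality test by a
factor of the order of its rank, even when the constraints are strictly convex.
The constants in our two bounds depend differently on $m$, and we have not
determined the best ones. The count of minimizers at which bounds on the
continuous variables are active is also not settled here.

\begin{thebibliography}{99}
\bibitem{Ag} A. A. Agrachev, \emph{Topology of quadratic maps and Hessians of
smooth maps}, J. Soviet Math. 49 (1990), 990--1013.
\bibitem{AZY} W. Ai, M. Zhang and J. Yuan, \emph{New results on the
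local-nonglobal minimizers of the generalized trust-region subproblem},
arXiv:2409.01697.
\bibitem{BT} A. Beck and M. Teboulle, \emph{A convex optimization approach for
minimizing the ratio of indefinite quadratic functions over an ellipsoid},
Math. Program. 118 (2009), 13--35.
\bibitem{DIK} A. Degtyarev, I. Itenberg and V. Kharlamov, \emph{On the number
of components of a complete intersection of real quadrics}, in: Perspectives in
Analysis, Geometry, and Topology, Progr. Math. 296, Birkh\"auser, 2012,
81--107.
\bibitem{Di} W. Dinkelbach, \emph{On nonlinear fractional programming},
Management Sci. 13 (1967), 492--498.
\bibitem{HV} J. W. Helton and V. Vinnikov, \emph{Linear matrix inequality
representation of sets}, Comm. Pure Appl. Math. 60 (2007), 654--674.
\bibitem{LPR} A. S. Lewis, P. A. Parrilo and M. V. Ramana, \emph{The Lax
conjecture is true}, Proc. Amer. Math. Soc. 133 (2005), 2495--2499.
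\bibitem{LPS} M. Locatelli, V. Piccialli and A. M. Sudoso, \emph{Global
optimization of mixed-integer bound-constrained quadratic fractional problems},
arXiv:2610.04755.
\bibitem{Ma} J. M. Mart\'inez, \emph{Local minimizers of quadratic functions on
Euclidean balls and spheres}, SIAM J. Optim. 4 (1994), 159--176.
\bibitem{MS} A. Morgan and A. Sommese, \emph{A homotopy for solving general
polynomial systems that respects $m$-homogeneous structures}, Appl. Math.
Comput. 24 (1987), 101--113.
\bibitem{MSST} B. Muraleetharan, S. Selvarajan, S. Srisatkunarajah and
K. Thirulogasanthar, \emph{Lagrange multiplier local necessary and global
sufficiency criteria for some non-convex programming problems},
arXiv:1804.02270.
\bibitem{NR} J. Nie and K. Ranestad, \emph{Algebraic degree of polynomial
optimization}, SIAM J. Optim. 20 (2009), 485--502.
\bibitem{SLX} M. Song, H. Liu and Y. Xia, \emph{On local minimizers of
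quadratically constrained nonconvex homogeneous quadratic optimization with at
most two constraints}, arXiv:2107.05816.
\bibitem{WSX} J. Wang, M. Song and Y. Xia, \emph{On local minimizers of
generalized trust-region subproblem}, arXiv:2108.13729.
\bibitem{ZH} A. Zhang and S. Hayashi, \emph{Celis--Dennis--Tapia based approach
to quadratic fractional programming problems with two quadratic constraints},
Numer. Algebra Control Optim. 1 (2011), 83--98.
\end{thebibliography}
\end{document}
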